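# Large Population Games on Networks with Common-Mode Erasures: Near-Optimal Scheduling with a Constant Number of Extra Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ heterogeneous, possibly unstable plants whose states are sent by a base station (BS) over $\mathcal C$ erasure channels. Erasures are independent given a common channel process, which scales all success probabilities, may have memory, and is learned by the BS after each slot. We assume that age costs grow by a factor $O(a^j)$ in $j$ slots and that $j$ consecutive erasures have conditional probability $O(p^j)$, where $ap<1$. We bound the optimal scheduling cost from below by a convex stochastic program, and show that every feasible solution of this program can be rounded online. With $\Delta\ge K$ extra channels, the cost of each agent grows by a factor of at most $1+K/\Delta$, where $K$ depends on neither $N$ nor $\mathcal C$. The order $1/\Delta$ is optimal. Next, for i.i.d. erasures shared by all agents and finitely many unstable types, we bound the exponential growth rate of the optimal cost in $N/\mathcal C$, and find it exactly when one type dominates. With two or more distinct growth rates, every fixed division of the capacity is exponentially suboptimal. Finally, we derive an approximate Nash equilibrium of the agents' consensus game.

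## I. Introduction

Wireless networks increasingly close the feedback loops of vehicle fleets, factories and power systems, and one BS may serve far more plants than it has channels. Packet losses in such a network often have a common cause, such as interference or a fade at the transmitter. These losses do not average out over the population. They are especially harmful to unstable plants, whose estimation errors grow exponentially while they wait.

We work in the setting of Aggarwal, Zaman, Bastopcu and Başar [1], [2]. There, $N$ agents play a consensus game, while the BS schedules at most $\mathcal C$ of them per slot to minimize a weighted age of information (WAoI). Their method imposes the capacity limit only on time average, solves the resulting decoupled problem, and truncates its solution. The model of [1] has one erasure variable per slot for all agents, whereas its tail analysis treats erasures as independent. The distinction matters. With shared erasures, the time-average relaxation can stay bounded away from the optimum as $N\to\infty$, and can miss it by a factor exponential in $N/\mathcal C$ (Section VII). We ask which benchmark should replace it, and how much capacity is needed to reach that benchmark.

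The time-average relaxation is due to Whittle [3]. Its tightness has been studied under global attractor or recurrence conditions [4], [5], and fast rates are available under further conditions [6], [7]. Hong, Xie, Chen and Wang [8] avoided the attractor condition by letting real arms follow simulated ones, an idea that we borrow. Zhang, Hong and Wang [9] obtained an $O(N^{-1/2})$ gap for fully heterogeneous arms. The guarantees in [8], [9] assume finite state spaces, independent transitions and a budget proportional to $N$, and their constants involve synchronization or mixing times. Brown and Zhang [10] treat a shared signal in finite-horizon and discounted problems by conditioning on its history. Our lower bound uses the same conditioning, which is also standard for mean-field games with common noise [11]. Our backlog estimate has the form of Kingman's bound [12], but must hold for dependent, nonstationary input.

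For a single plant, the trade-off between instability and packet loss is classical [13]. Xu, Mo and Xie [14] showed that adapting the sharing of a lossy channel among modes helps stabilization. Our analysis of growth rates adapts ideas from the large deviations of longest-queue scheduling [15], [16] and from effective capacity [17].

Our contributions are as follows.

1. We give a convex lower bound for the scheduling problem and an online rounding protocol that comes within a factor $1+\varepsilon$ of it with $O(1/\varepsilon)$ extra channels (Theorem 1). The guarantee holds for each agent, each horizon, and all $N$ and $\mathcal C$. Within the channel model of Section II it needs only Assumption 1, so all agents may differ and the channel need not be stationary. To our knowledge, this is the first guarantee under correlated erasures that is uniform in both $N$ and $\mathcal C$.
2. We show that $\Omega(1/\varepsilon)$ extra channels can be necessary (Theorem 2).
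3. For shared i.i.d. erasures and finitely many unstable types with distinct growth rates, we give an explicit policy that is exponentially better than every fixed division of the capacity. It has the optimal exponent when one type dominates (Theorem 3).

We do not give an efficient algorithm for the infinite-horizon convex program, and the two bounds of Theorem 3 need not agree when no type dominates.

Section II formulates the problem. Section III constructs the convex program and the protocol, which Section IV analyzes. Section V studies growth rates, Section VI treats the game, Section VII gives examples, and Section VIII concludes. Five appendices contain the longer proofs.

**Notations:** We write $[N]=\{1,\dots,N\}$, $x^+=\max(x,0)$, $\|x\|_Q^2=x^\top Qx$, and $\rho(A)$ for the spectral radius. The letter $K$ denotes a constant $\ge1$ that depends only on the parameters $(M,a,p)$ of Assumption 1 and may change from line to line. We set $q=1-p$.

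## II. Problem Formulation

The plant of agent $i\in[N]$ evolves as
$$X^i_{k+1}=A_iX^i_k+B_iU^i_k+W^i_k,\qquad k\ge0. \tag{1}$$
The noises are centered and independent across agents and time, with covariances $C_{W^i}\succ0$. The initial states are square integrable, independent of the noises, and known to the decoders. All of these are independent of the channel and of the randomization used by the BS.

The channel is described by a filtration $(\mathcal G_k)$ and a process $Y_k\in[0,1]$, where $Y_k$ is $\mathcal G_{k+1}$-measurable. Here $\mathcal G_k$ is the knowledge of the BS about the channel at the start of slot $k$. It may include $Y_k$ or a forecast of it. Agent $i$ has a link quality $\gamma_i\in(0,1]$, and its link works in slot $k$ if
$$\beta^i_k:=\mathbf 1\{\omega^i_k<\gamma_iY_k\}=1,$$
where the $\omega^i_k$ are i.i.d. uniform on $[0,1)$ and independent of $\mathcal G_\infty$. A constant $Y_k$ gives *independent* erasures. The case $Y_k\in\{0,1\}$, $\gamma_i=1$ gives *shared* erasures.

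In slot $k$ the BS chooses $\zeta^i_k\in\{0,1\}$, using $\mathcal G_k$, past acknowledgments and private randomization. If $\zeta^i_k\beta^i_k=1$, a *delivery* occurs and decoder $i$ learns $X^i_{k+1}$. Otherwise the decoder propagates its estimate by $Z^i_{k+1}=A_iZ^i_k+B_iU^i_k$. The age satisfies
$$\tau^i_0=0,\qquad \tau^i_{k+1}=(\tau^i_k+1)(1-\zeta^i_k\beta^i_k). \tag{2}$$
At age $\tau$, the error $e^i_k=X^i_k-Z^i_k$ has mean square $w_i(\tau)=\sum_{j<\tau}\|A_i^jC_{W^i}^{1/2}\|_F^2$. We use the WAoI of [1], shifted by a constant to make it positive:
$$c_i(\tau)=\operatorname{tr}C_{W^i}+\tau\,w_i(\tau). \tag{3}$$
The scheduling results apply to any costs that satisfy the following standing assumption.

**Assumption 1.** There are $M\ge1$, $a>1$ and $p\in(0,1)$ with $ap<1$ such that, for all $i$ and all $k,\tau,j\ge0$:

- (i) $c_i$ is positive and nondecreasing, and $c_i(\tau+j)\le Ma^jc_i(\tau)$;
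- (ii) $\mathbb E\big[\prod_{t=k}^{k+j-1}(1-\gamma_iY_t)\mid\mathcal G_k\big]\le Mp^j$.

Letting $j\to\infty$ in (ii) shows that $\gamma_i\ge q$.

**Remark 1.** Suppose that $\|A_i^j\|^2\le M_0a_0^j$ with $1\le a_0<1/p$. Then $w_i(\tau+j)\le M_0a_0^j(j\operatorname{tr}C_{W^i}+w_i(\tau))$. Hence (3) satisfies $c_i(\tau+j)\le M_0(1+j)^2a_0^jc_i(\tau)$, and (i) holds for any $a\in(a_0,1/p)$. For a memoryless channel with erasure probability $p$, we therefore need only a uniform version of $\rho(A_i)^2p<1$. This condition is necessary for finite cost, because $\mathbb P(\tau^i_k\ge j)\ge p^j$ for $k\ge j$.

**Problem 1.** Find
$$J^*(\mathcal C):=\inf J^{BS},\qquad J^{BS}:=\limsup_{T\to\infty}\frac1{NT}\sum_{k<T}\sum_{i}\mathbb E\,c_i(\tau^i_k),$$
subject to $\sum_i\zeta^i_k\le\mathcal C$ for all $k$.

**Problem 2.** Find $J^R(\mathcal C):=\inf J^{BS}$ subject only to $\limsup_T\frac1T\sum_{k<T}\sum_i\mathbb E\,\zeta^i_k\le\mathcal C$.

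Problem 2 is the relaxation used in [1]. At the agent level, controller $i$ minimizes
$$J_i:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\Big[\big\|X^i_k-\tfrac1N\textstyle\sum_\ell X^\ell_k\big\|^2_{Q_i}+\|U^i_k\|^2_{R_i}\Big]. \tag{4}$$
It may use the current and past estimates, the past controls and the delivery histories of all agents.

## III. Solution to the BS-level Problem

### A. A Convex Lower Bound

A *fractional schedule of load $\mathcal C$* is a family of $\mathcal G_k$-measurable variables $u^i_k\in[0,1]$ with $\sum_iu^i_k\le\mathcal C$ for all $k$. We view each agent as a unit of divisible mass, whose oldest part, of size $u^i_k$, is scheduled. The mass $x^i_k(j)$ of age at least $j$ is defined by $x^i_k(0)=1$, by $x^i_0(j)=0$ for $j\ge1$, and by
$$x^i_{k+1}(j+1)=x^i_k(j)-\gamma_iY_k\min\{x^i_k(j),u^i_k\}. \tag{5}$$
It is nonincreasing in $j$ and vanishes for $j>k$. The associated cost is
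$$f^i_k:=c_i(0)+\sum_{j\ge1}\big(c_i(j)-c_i(j-1)\big)x^i_k(j).$$

**Problem 3.** Find $J^F(\mathcal C):=\inf\limsup_T\frac1{NT}\sum_{k<T}\sum_i\mathbb Ef^i_k$ over fractional schedules of load $\mathcal C$.

**Proposition 1.** *Problem 3 is convex in $u$. Its value is convex and nonincreasing in $\mathcal C$, and $J^F(\mathcal C)\le J^*(\mathcal C)$.*

*Proof.* With $y=\gamma_iY_k$, the map in (5) is $(x,u)\mapsto\max\{(1-y)x,\,x-yu\}$. It is jointly convex and nondecreasing in $x$. By induction, every $x^i_k(j)$ is convex in $u$, which gives the convexity claims. Monotonicity in $\mathcal C$ is immediate.

Given a policy for Problem 1, put $u^i_k=\mathbb E[\zeta^i_k\mid\mathcal G_k]$. Since the $\omega$'s and the private randomization are independent of $\mathcal G_\infty$, this also equals $\mathbb E[\zeta^i_k\mid\mathcal G_\infty]$. By (2),
$$\mathbb P(\tau^i_{k+1}\ge j+1\mid\mathcal G_\infty)=\mathbb P(\tau^i_k\ge j\mid\mathcal G_\infty)-\gamma_iY_k\,\mathbb P(\tau^i_k\ge j,\ \zeta^i_k=1\mid\mathcal G_\infty).$$
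The last probability is at most $\min\{\mathbb P(\tau^i_k\ge j\mid\mathcal G_\infty),u^i_k\}$. Induction gives $\mathbb P(\tau^i_k\ge j\mid\mathcal G_\infty)\ge x^i_k(j)$, and so $\mathbb Ec_i(\tau^i_k)\ge\mathbb Ef^i_k$. ∎

Over a finite horizon with finitely many channel histories, Problem 3 is a linear program whose size is linear in $N$.

### B. The Debt-First Protocol

Fix a fractional schedule of integer load $\mathcal C$, and let $L=\mathcal C+\Delta$ channels be available.

For each $i$, the BS simulates a *virtual agent* with age $\sigma^i_k$, starting from $\sigma^i_0=0$. Let $j^*$ be the least $j\ge0$ with $x^i_k(j+1)\le u^i_k$. The virtual agent issues a request ($r^i_k=1$) if $\sigma^i_k>j^*$, and does not if $\sigma^i_k<j^*$. If $\sigma^i_k=j^*$, it uses its own fresh uniform variable to request with a probability $\varrho\in[0,1]$ satisfying
$$(1-\varrho)\,x^i_k(j^*+1)+\varrho\, x^i_k(j^*)=u^i_k.$$
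A *virtual delivery* is $v^i_k=r^i_k\beta^i_k$, and $\sigma^i_{k+1}=(\sigma^i_k+1)(1-v^i_k)$.

If agent $i$ is not scheduled, the BS does not see $\beta^i_k$, and it draws a Bernoulli$(\gamma_iY_k)$ substitute after the slot. The unseen variable affects nothing, so we identify it with its substitute.

Given $\mathcal G_\infty$, the virtual agents are independent. Induction on $k$ shows that
$$\mathbb P(\sigma^i_k\ge j\mid\mathcal G_\infty)=x^i_k(j),\qquad \mathbb P(\sigma^i_k\ge j,\ r^i_k=1\mid\mathcal G_\infty)=\min\{x^i_k(j),u^i_k\}. \tag{6}$$
Thus $\mathbb Ec_i(\sigma^i_k)=\mathbb Ef^i_k$. Granting all requests is feasible for Problem 2, so $J^R\le J^F\le J^*$.

To meet the hard limit, the *debt-first protocol* (DFP) keeps a first-come-first-served *debt list*, which is initially empty. In each slot:

- The first $L$ members of the list are scheduled, or all members if there are fewer.
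- The remaining channels go to requesters that are not on the list. If there are too many, a uniformly random subset is chosen.
- An agent that has a virtual delivery without being scheduled joins the end of the list, unless it is already there. An agent leaves the list when it has a delivery.

The protocol is causal and does not use the costs $c_i$. By induction on $k$,
$$\tau^i_k\le\sigma^i_k\quad\text{whenever $i$ is not on the list at time $k$.} \tag{7}$$
Indeed, an agent that is off the list at time $k+1$ either had a delivery in slot $k$, or was off the list at time $k$ and had no virtual delivery.

**Remark 2.** If $(Y_k)$ is i.i.d. and $\mathcal G_k=\sigma(Y_0,\dots,Y_{k-1})$, acknowledgments alone suffice. The BS replaces $Y_k$ by a sample from its posterior given the acknowledgments of slot $k$, which leaves the joint law unchanged.

## IV. Tail-bound Analysis & $\varepsilon$-Optimality

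Two estimates control the DFP. The first bounds the cost of a stay on the list. Let $\mathcal F_k$ be generated by $\mathcal G_k$ and by the $\omega$'s and the randomization of slots before $k$.

**Lemma 1.** *There is $s>0$, depending only on $(M,a,p)$, with the following property. Consider a first-come-first-served list whose first $L$ members are scheduled in every slot and leave upon delivery. Suppose that a member has $b$ others ahead of it at time $k$, and stays for $D$ slots from then on, including the slot of its delivery. Then*
$$\mathbb E\Big[\sum_{j=1}^Da^j\ \Big|\ \mathcal F_k\Big]\le Ke^{sb/L}.$$

The proof is in Appendix I. The second estimate bounds the length of the list. Rare channel histories can dominate the expected cost, so the bound must hold for every channel history.

Fix an agent $i$. Let $\mathbb P_i$ denote probability conditional on $\mathcal G_\infty$, on $(\omega^i_k)_{k\ge0}$, and on all the randomization of virtual agent $i$. Define
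$$b_k:=\sum_{\ell\ne i}\gamma_\ell^{-1}\mathbf 1\{\ell\text{ is on the list at time }k\},\qquad \delta_k:=\sum_{\ell\ne i}(r^\ell_k-u^\ell_k).$$

**Lemma 2.** *Let $\Delta\ge2$, $d=\min\{\Delta-1,\sqrt L\}$ and $\Theta=L/d$. For all $k$ and all $z\ge0$,*
$$\mathbb P_i\big(b_k+\delta_k^+\ge z\Theta\big)\le Ke^{-z/K}.$$

The proof is in Appendix II. No mixing time appears, because the deliveries of two coupled copies of a virtual agent interlace. We now state the main result.

**Theorem 1.** *Under Assumption 1 there is $K=K(M,a,p)$ such that the following holds for all $N,\mathcal C\ge1$ and all integers $\Delta\ge K$. For every fractional schedule of load $\mathcal C$, the DFP on $\mathcal C+\Delta$ channels satisfies*
$$\sum_{k<T}\mathbb E\,c_i(\tau^i_k)\le\Big(1+\frac K\Delta\Big)\sum_{k<T}\mathbb Ef^i_k\qquad\text{for all $i$ and $T$.}$$
*In particular,*
$$\frac{J^*(\mathcal C+\Delta)}{1+K/\Delta}\le J^F(\mathcal C)\le J^*(\mathcal C).$$

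The theorem also gives guarantees with no extra channels.

**Corollary 1.** *Under Assumption 1:*

1. *If $\mathcal C\ge\alpha N$, then $J^*(\mathcal C)\le(1+K_\alpha/\sqrt N)J^F(\mathcal C)$, where $K_\alpha$ depends only on $(M,a,p,\alpha)$.*
2. *If $K\sqrt N\le\mathcal C\le N$, then the average of $\log\big(J^*(\mathcal C')/J^F(\mathcal C')\big)$ over $\mathcal C'=\mathcal C+1,\dots,2\mathcal C$ is at most $K\sqrt N/\mathcal C$.*

Both results are proved in Appendix III. The next theorem, proved in Appendix IV, shows that the dependence on $\Delta$ cannot be improved.

**Theorem 2.** *Let $Y_k\equiv\frac12$, $\gamma_i=1$, and $c_i(\tau)=1+\tau$, which is (3) for $A_i=0$ and $C_{W^i}=1$. Let $N=3m$ and $\mathcal C=2m$. Then, for every integer $\Delta\ge0$,*
$$J^F(\mathcal C)\le\frac73,\qquad J^*(\mathcal C+\Delta)\ge\frac73+\frac{\sqrt m/4-3\Delta}{3m}.$$
*For $\Delta\ge1$ and $m=256\Delta^2$, this gives $J^*(\mathcal C+\Delta)\ge\big(1+\frac1{1792\Delta}\big)J^F(\mathcal C)$.*

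**Remark 3.** Taking $\Delta=0$ gives $J^*-J^R=\Omega(N^{-1/2})$. So even for independent erasures, a comparison with the relaxed cost cannot in general yield the exponential rate stated in [1, Theorem 4].

## V. Growth Rate under Shared Erasures

We next show that the dependence on the channel history in Problem 3 is essential. In this section $\gamma_i=1$, the $Y_k$ are i.i.d. Bernoulli$(q)$, and $\mathcal G_k=\sigma(Y_0,\dots,Y_{k-1})$. For $\mathcal C=1$, this is the usual model of $N$ plants sharing one erasure channel.

There is a fixed finite set $\Phi$ of types, with $\pi_\phi N$ agents of type $\phi$ and fixed $\pi_\phi>0$. We assume that $\tau^{-1}\log c_\phi(\tau)\to h_\phi$, where the $h_\phi\in(0,\log\frac1p)$ are distinct. For the cost (3), $h_\phi=2\log\rho(A_\phi)$.

For nonempty $S\subseteq\Phi$, let $\pi_S=\sum_{\phi\in S}\pi_\phi$ and $\bar h_S=\pi_S^{-1}\sum_{\phi\in S}\pi_\phi h_\phi$. Define
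$$\Lambda(h):=\log\frac{qe^h}{1-pe^h}$$
and
$$E^-:=\max_S\pi_S\Lambda\big(\min_{\phi\in S}h_\phi\big),\qquad E^+:=\max_S\pi_S\Lambda(\bar h_S),\qquad E^0:=\sum_\phi\pi_\phi\Lambda(h_\phi).$$
We say that *one type dominates* if the maximum defining $E^+$ is attained at a singleton.

**Theorem 3.** *In this setting, let $\theta=N/\mathcal C\to\infty$, with $\mathcal C\ge1$ arbitrary.*

1. *We have $e^{(E^--o(1))\theta}\le J^F(\mathcal C)\le J^*(\mathcal C)\le e^{(E^++o(1))\theta}$.*
2. *Any policy or fractional schedule that confines each type to a fixed share of the capacity in every slot has cost at least $e^{(E^0-o(1))\theta}$. If $|\Phi|\ge2$, then $E^0>E^+$.*
3. *If one type dominates, then $\theta^{-1}\log J^*(\mathcal C)\to E^+$, whereas $\limsup\theta^{-1}\log J^R(\mathcal C)\le\bar h_\Phi/q<E^+$.*

The proof is in Appendix V. The upper bound is achieved by a policy that keeps one counter per type. When one type dominates, the optimal exponent is the one that this type would have if it were alone on the network.

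## VI. Solution to Agent-Level Game Problem

Let $\Pi_i$ be the LQR gain for $(A_i,B_i,\kappa^2Q_i,R_i)$, where $\kappa=1-1/N$. The following consequence of the usual mean-field argument [18] ties the quality of the equilibrium to the scheduling cost.

**Theorem 4.** *Let $N\ge2$ and let the costs be (3). Let the tuples $(A_i,B_i,Q_i,R_i)$ lie in a compact set on which $(A,B)$ is stabilizable and $Q,R\succ0$. Under any scheduling policy with $J^{BS}<\infty$, the controls $U^i_k=-\Pi_iZ^i_k$ form an $\epsilon$-Nash equilibrium of (4) with $\epsilon\le K'J^{BS}/N$. Here $K'$ depends only on the compact set.*

*Proof.* By compactness, the matrices $A_i-B_i\Pi_i$ are uniformly exponentially stable. Fix $i$ and put $m_k=\frac1N\sum_{\ell\ne i}X^\ell_k$. A deviation by $i$ changes neither $m_k$ nor any estimation error.

Each $X^\ell$ with $\ell\neq i$ is a decaying initial response plus a stable filter of $B_\ell\Pi_\ell e^\ell+W^\ell$. Given all the ages, these filtered terms are independent and centered. Also $\mathbb E\|e^\ell_k\|^2+\operatorname{tr}C_{W^\ell}\le\mathbb Ec_\ell(\tau^\ell_k)$. Therefore
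$$\limsup_T\frac1T\sum_{k<T}\mathbb E\|m_k\|^2\le K'J^{BS}/N. \tag{8}$$

Write a deviation of finite cost as $U^i_k=-\Pi_iZ^i_k+\tilde u_k$. It changes the state by a stable filter $\tilde x$ of $\tilde u$, so $\sum_{k<T}\|\tilde x_k\|^2\le K'\sum_{k<T}\|\tilde u_k\|^2$. Let $P$ be the Riccati solution and let $G=R_i+B_i^\top PB_i$. The error $e^i_k$ is centered given the controller's information. Completing the square shows that the deviation raises the cost of the first $T$ slots by at least
$$\sum_{k<T}\mathbb E\big[\|\tilde u_k\|_G^2-2\kappa\,\tilde x_k^\top Q_im_k\big]-\mathbb E\|X^i_T\|_P^2\ \ge\ -K'\sum_{k<T}\mathbb E\|m_k\|^2-\mathbb E\|X^i_T\|_P^2,$$
where $X^i$ is the state under the deviation.

Finite cost and (8) give $\sum_{k<T}\mathbb E\|X^i_k\|^2=O(T)$. Hence every interval $[T,T+\sqrt T]$ contains a time $T'$ with $\mathbb E\|X^i_{T'}\|^2=O(\sqrt T)$. Apply the last display at $T'$, use that stage costs are nonnegative, divide by $T$, and use (8). ∎

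## VII. Illustrative Examples

Both examples use shared i.i.d. erasures with $p=\frac12$.

First let $c_i(\tau)=1+\tau$ and $\mathcal C=N/2$. By symmetry and convexity, $u^i_k\equiv\frac12$ solves Problem 3. Then $\mathbb Ex^i_k(j)=(1+j/2)2^{-j}$ for $k\ge j$, and so $J^F=3$. In Problem 2, each agent can attempt whenever its age is at least $2$. This has attempt rate $\frac12$ and cost $\frac{11}4$. Hence $J^*-J^R\ge\frac14$ for every even $N$.

Next take two equally large types with $\rho(A_1)^2=19/10$ and $\rho(A_2)^2=4/3$. Then $e^{\Lambda(h_1)}=19$, $e^{\Lambda(h_2)}=2$, and $e^{\Lambda(\bar h_\Phi)}\approx3.90<\sqrt{19}$. The first type dominates, and Theorem 3 gives the following growth factors per unit of $N/\mathcal C$.

| Quantity | Growth factor |
|---|---|
| Time-average relaxation | at most $38/15\approx2.53$ |
| Optimum, and the convex program | exactly $\sqrt{19}\approx4.36$ |
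| Best fixed division of capacity | at least $\sqrt{38}\approx6.16$ |

## VIII. Conclusion

Under common-mode erasures, the time-average relaxation can be exponentially inaccurate. Under Assumption 1, a convex program adapted to the channel history determines the optimal cost up to a factor $1+\varepsilon$ and $O(1/\varepsilon)$ channels, for every population size and capacity. This trade-off has the optimal order. For shared i.i.d. erasures, adapting the division of capacity among types yields exponential gains. Two questions remain open: the complexity of the infinite-horizon program, and the exact growth rate when no type dominates.

## Appendix I: Proof of Lemma 1

Since $ap<1$, we can choose $n_0$ and then $s$ so that $\eta:=Mp^{n_0}+e^{-s}<a^{-n_0}$. Divide the slots from $k$ onward into blocks of length $n_0$. At the start of a block, let $x$ be the number of members ahead of our agent. Put $\Psi=e^{sx/L}$ if its stay has not ended, and $\Psi=0$ otherwise.

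If $x<L$, the agent is scheduled until it leaves. By Assumption 1(ii), it survives the block with conditional probability at most $Mp^{n_0}$.

If $x\ge L$, each of the first $L$ members is scheduled until it leaves. Let $F$ be the fraction of them whose links fail throughout the block. Its conditional mean is at most $Mp^{n_0}$. Over the block, $\Psi$ is multiplied by at most $e^{-s(1-F)}$, which by convexity is at most $F+e^{-s}$.

In both cases the conditional mean of $\Psi$ contracts by the factor $\eta$. Thus
$$\mathbb P(D\ge j\mid\mathcal F_k)\le e^{sb/L}\eta^{\lfloor(j-1)/n_0\rfloor}.$$
Multiplying by $a^j$ and summing proves the lemma. ∎

## Appendix II: Proof of Lemma 2

All probabilities and expectations here are under $\mathbb P_i$, and all sums over agents exclude $i$. Thus $Y$ and $u$ are deterministic, and the virtual agents are independent. Note that $1\le d\le\sqrt L\le\Theta$. Put $\bar u_t=\sum_\ell u^\ell_t\le\mathcal C$.

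By (6), $\delta_t$ is a centered sum of independent Bernoulli variables of total mean at most $L$. So $\mathbb Ee^{\lambda\delta_t}\le e^{\lambda^2L}$ for $|\lambda|\le1$. Taking $\lambda=\pm L^{-1/2}$ gives, for $x\ge0$,
$$\mathbb P(\delta_t\ge x)\le e^{1-x/\sqrt L},\qquad \mathbb E(-\delta_t-x)^+\le\sqrt L\,e^{1-x/\sqrt L}. \tag{9}$$
It therefore suffices to bound the tail of $b_k$.

**Step 1: a recursion.** For an agent $\ell$ scheduled in slot $t$, let
$$\mu^\ell_t=r^\ell_t+\mathbf 1\{\ell\text{ is on the list at time }t\}\in\{1,2\}.$$
Let $\mu^\ell_t=0$ for unscheduled agents, and put $\mu_t=\sum_\ell\mu^\ell_t$. Then
$$b_{t+1}-b_t\le\sum_\ell\gamma_\ell^{-1}\big(v^\ell_t-\mu^\ell_t\beta^\ell_t\big).$$
Indeed, for a scheduled agent the summand equals the change in its contribution to $b$. For an unscheduled agent, the contribution rises by at most $v^\ell_t/\gamma_\ell$.

If all list members and requesters other than $i$ are scheduled, then $\mu_t\ge qb_t+\bar u_t+\delta_t$. Otherwise all $L$ channels are busy, and $\mu_t\ge L-1\ge\bar u_t+d$. In both cases $\mu_t\ge\bar u_t+d-(d-\delta_t-qb_t)^+$. Hence
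$$b_{t+1}\le b_t+Y_t(d-\delta_t-qb_t)^+-dY_t+\xi_t+\xi'_t, \tag{10}$$
where
$$\xi_t=\sum_\ell\gamma_\ell^{-1}v^\ell_t-Y_t\bar u_t,\qquad \xi'_t=\sum_\ell\mu^\ell_t\big(Y_t-\gamma_\ell^{-1}\beta^\ell_t\big).$$
Both variables vanish when $Y_t=0$. Moreover,
$$\xi_t\ge-LY_t,\qquad \xi'_t\le2LY_t. \tag{11}$$

**Step 2: concentration on intervals.** We claim that, for every interval $I$ of slots and $0\le\lambda\le1/K$,
$$\mathbb E\exp\Big(\lambda\sum_{t\in I}\xi_t\Big)\le\exp\Big(K\lambda^2L\sum_{t\in I}Y_t\Big), \tag{12}$$
and likewise for $\xi'$.

Given the past and the decisions of slot $t$, the variable $\xi'_t$ is a sum of at most $L$ independent centered terms. Each is bounded by $2/q$ and has variance at most $4Y_t/q$. Successive conditioning proves the claim for $\xi'$.

For $\xi$, consider one virtual agent and drop its index. Let $n=\sum_{t\in I}v_t$, and let $t_0$ be the first slot of $I$. Let $g_t(\sigma)$ be the expected number of virtual deliveries in $I\cap[t,\infty)$ when the age at time $t$ is $\sigma$.

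Run two copies from ages $\sigma\le\sigma'$ with the same uniform variables. The request probability is nondecreasing in the age. So if the younger copy has a delivery, the older one does too, and they merge. If only the older copy has a delivery, it becomes the younger one. Unmatched deliveries thus alternate, starting with the initially older copy, and
$$0\le g_t(\sigma')-g_t(\sigma)\le1. \tag{13}$$

The Doob decomposition of $n$ is
$$n=g_{t_0}(\sigma_{t_0})+\sum_{t\in I}\chi_t(v_t-P_t).$$
Here $P_t$ is the conditional mean of $v_t$ given the ages up to time $t$. The coefficient $\chi_t=1+g_{t+1}(0)-g_{t+1}(\sigma_t+1)$ lies in $[0,1]$ by (13).

Let $0\le\lambda\le\frac12$ and $x=\lambda\chi_t$. Since $e^{x-x^2}\le1+x$,
$$\mathbb E\big[e^{x(v_t-P_t)-\lambda^2v_t}\mid\sigma_{t_0},\dots,\sigma_t\big]\le e^{-xP_t}(1+xP_t)\le1.$$
It follows that
$$\mathbb Ee^{(\lambda-\lambda^2)n}\le\mathbb Ee^{\lambda g_{t_0}(\sigma_{t_0})}\le e^{(\lambda+\lambda^2)\mathbb En}.$$
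The last step uses that, by (13), $g_{t_0}$ is a nonnegative constant plus a $[0,1]$-valued function. Substituting for $\lambda-\lambda^2$ gives
$$\mathbb Ee^{\lambda(n-\mathbb En)}\le e^{8\lambda^2\mathbb En}\qquad\text{for }0\le\lambda\le\tfrac14.$$
For agent $\ell$, (6) gives $\mathbb En=\gamma_\ell\sum_{t\in I}Y_tu^\ell_t$. Replacing $\lambda$ by $\lambda/\gamma_\ell$ and multiplying over the independent agents proves (12).

**Step 3: a maximal inequality.** Fix $k$ and put $y(t)=\sum_{t\le t'<k}Y_{t'}$. We claim that, for $z\ge9$,
$$\mathbb P\Big(\exists\,t\le k:\ \sum_{t\le t'<k}\xi_{t'}>z\Theta+\frac{d\,y(t)}4\Big)\le Ke^{-z/K}, \tag{14}$$
and likewise for $\xi'$. We use dyadic chaining.

Define $S\big(d\,y(t)/\Theta\big)=\Theta^{-1}\sum_{t\le t'<k}\xi_{t'}$ for $t\le k$. Interpolate linearly, and keep $S$ constant after the last point. An increment of $S$ involves an interval of whole slots and at most two fractions of slots. By (12), Hölder's inequality and $L=d\Theta$,
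$$\mathbb Ee^{\lambda(S(x+l)-S(x))}\le e^{K\lambda^2l}\qquad\text{for }x,l\ge0,\ 0\le\lambda\le\Theta/K. \tag{15}$$

Choose $G$ with $2^G\le\Theta<2^{G+1}$. For each integer $m\ge0$, put $z_m=z+m/4$, and consider two kinds of bad events.

- The event $S(m)>z_m/4$. Since $m\le4z_m$, (15) with a small constant $\lambda$ bounds its probability by $e^{-z_m/K}$.
- For $1\le g\le G$, and for each of the $2^g$ dyadic subintervals of $[m,m+1]$ of length $2^{-g}$, the event that $S$ increases across it by more than $2^{-g/4}z_m/24$. By (15) with $\lambda=2^{g/2}/K$, its probability is at most $K\exp(-2^{g/4}z_m/K)$.

These probabilities sum to at most $Ke^{-z/K}$. Suppose that no bad event occurs. Since $\sum_{g\ge1}2^{-g/4}<6$, we have $S\le z_m/2$ at every multiple of $2^{-G}$ in $[m,m+1)$.

By (11), the slope of $S$ is at least $-\Theta$ in the case of $\xi$, and at most $2\Theta$ in the case of $\xi'$. In either case, on a grid cell $S$ exceeds the larger endpoint value by at most $4$. So for $x\in[m,m+1]$,
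$$S(x)\le z_{m+1}/2+4\le z+x/4.$$
This proves (14).

**Step 4: the boundary term.** Fix $z\ge9$ and define the moving level
$$\bar b_t=\frac{d+z\Theta}q+\frac{d\,y(t)}4.$$
Let $t^*$ be the last $t\le k$ with $b_t\le\bar b_t$. It exists because $b_0=0$.

Iterate (10) from $t^*$ to $k$. The map $b\mapsto b+Y_t(d-\delta_t-qb)^+$ is nondecreasing, so at $t=t^*$ we may replace $b_t$ by $\bar b_t$. For $t>t^*$ we have $b_t>\bar b_t$, so we may replace $b_t$ by $\bar b_t$ inside the positive part. This gives
$$b_k\le\bar b_{t^*}-d\,y(t^*)+\sum_{t^*\le t<k}(\xi_t+\xi'_t)+\Gamma,$$
where
$$\Gamma=\sum_{t<k}Y_t\Big(-\delta_t-z\Theta-\frac{qd\,y(t)}4\Big)^+.$$
Outside the two events in (14), it follows that $b_k\le Kz\Theta+\Gamma$. Finally, (9) and $y(t)-y(t+1)=Y_t$ give
$$\mathbb E\Gamma\le\sqrt L\,e^{1-z}\int_0^\infty e^{-qdy/(4\sqrt L)}\,dy\le K\Theta e^{-z}.$$
So $\mathbb P(\Gamma>\Theta)\le Ke^{-z}$. Rescaling $z$ and enlarging $K$ completes the proof. ∎

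## Appendix III: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix $i$. If $i$ joins the list in slot $k$, let $D_k$ be the length of its stay. By (7), its ages during that stay are at most $\sigma^i_k+1,\dots,\sigma^i_k+D_k$. Using (7) at all other times,
$$\sum_{k<T}c_i(\tau^i_k)\le\sum_{k<T}c_i(\sigma^i_k)\Big(1+M\,\mathbf 1\{i\text{ joins in slot }k\}\sum_{j=1}^{D_k}a^j\Big). \tag{16}$$

Put $H=(b_k+\delta_k^+)/L$. Condition on $\mathcal F_k$ and on the requests of slot $k$, and suppose that $i$ requests and is off the list. The list then has at most $b_k$ members. The number of requesters is at most $\mathcal C+1+\delta_k^+\le L+\delta_k^+$. This has three consequences.

- Agent $i$ can be refused only if $LH\ge\Delta-1$.
- It is refused with probability at most $1-\frac{L-b_k}{L+\delta_k^+}\le H$.
- At most $LH$ requesters off the list are refused. So if $i$ joins the list, at most $2LH$ members are ahead of it.

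Apply Lemma 1 at time $k+1$. The extra term of slot $k$ in (16) has expectation at most
$$K\,\mathbb E\big[c_i(\sigma^i_k)\,He^{2sH}\,\mathbf 1\{LH\ge\Delta-1\}\big].$$
Under $\mathbb P_i$, the age $\sigma^i_k$ is deterministic, and Lemma 2 gives $\mathbb P_i(dH\ge z)\le Ke^{-z/K}$. Since $d\ge\min\{\Delta-1,\sqrt\Delta\}$, the ratio $2s/d$ is as small as we need once $\Delta$ exceeds a constant. Also $LH=\Theta\,dH$. Hence
$$\mathbb E_i\big[He^{2sH}\,\mathbf 1\{LH\ge\Delta-1\}\big]\le\frac Kd\exp\Big(-\frac{\Delta-1}{K\Theta}\Big)\le\frac K\Delta.$$
The last step is immediate if $d=\Delta-1$. Otherwise $d=\Theta=\sqrt L$, and it follows from $e^{-x}\le1/x$.

Taking expectations in (16) and using $\mathbb Ec_i(\sigma^i_k)=\mathbb Ef^i_k$ proves the first claim. The second follows by averaging, taking the infimum over fractional schedules, and applying Proposition 1. ∎

*Proof of Corollary 1.* Let $\bar c=\frac1N\sum_ic_i(0)$. Consider the policy that keeps all agents on one first-come-first-served list, each rejoining after its delivery. An agent begins at most one stay per slot, so Lemma 1 gives
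$$\bar c\le J^F(\mathcal C)\le J^*(\mathcal C)\le Ke^{sN/\mathcal C}\,\bar c. \tag{17}$$

For part 1, (17) covers bounded $N$. For large $N$, take $\Delta=\lceil\sqrt{\mathcal C}\rceil$. Convexity and (17) give
$$J^F(\mathcal C-\Delta)\le J^F(\mathcal C)+\frac{2\Delta}{\mathcal C}J^F(\lfloor\mathcal C/2\rfloor)\le\Big(1+\frac{K_\alpha}{\sqrt N}\Big)J^F(\mathcal C).$$
Now apply Theorem 1 with load $\mathcal C-\Delta$.

For part 2, take $\Delta=\lceil\mathcal C/\sqrt N\rceil$. The hypothesis makes $\Delta$ large enough for Theorem 1 and at most $\mathcal C/2$. Then
$$\log\frac{J^*(\mathcal C')}{J^F(\mathcal C')}\le\frac K\Delta+\log J^F(\mathcal C'-\Delta)-\log J^F(\mathcal C').$$
When we sum over $\mathcal C'$, the differences telescope, and by (17) they total at most $K\Delta N/\mathcal C$. The average is thus at most $K/\Delta+K\Delta N/\mathcal C^2\le K\sqrt N/\mathcal C$. ∎

## Appendix IV: Proof of Theorem 2

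The schedule $u^i_k\equiv\frac23$ gives $x^i_k(j)\le\frac23\,2^{1-j}$ for $j\ge1$. Hence $J^F(\mathcal C)\le1+\frac43=\frac73$.

Now consider any policy on $L=2m+\Delta$ channels. Let $N_k(j)$ be the number of agents of age at least $j$, so that the total cost in slot $k$ is $N+\sum_{j\ge1}N_k(j)$.

For $k\ge1$, $N_k(1)$ stochastically dominates $N-\mathrm{Bin}(L,\frac12)$. Therefore
$$\mathbb EN_k(1)\ge e_1:=2m-\frac\Delta2,\qquad \mathbb E(N_k(1)-L)^+\ge e_2:=\frac{\sqrt m}4-2\Delta.$$
The second bound uses $\mathbb E\big(m-\mathrm{Bin}(2m,\tfrac12)\big)^+=\frac m2\binom{2m}m4^{-m}\ge\frac{\sqrt m}4$.

Next,
$$\mathbb EN_{k+1}(2)\ge\mathbb E\big[N_k(1)-\tfrac12\min\{N_k(1),L\}\big]\ge\tfrac12(e_1+e_2),$$
and $\mathbb EN_{k+1}(j+1)\ge\frac12\mathbb EN_k(j)$ for all $j$. Summing over $j$, the long-run total cost per slot is at least
$$N+2e_1+e_2=7m+\frac{\sqrt m}4-3\Delta.$$
Dividing by $N=3m$ proves the theorem. ∎

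## Appendix V: Proof of Theorem 3

The function $\Lambda$ is increasing and strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=1/q$. Its inverse is the concave function
$$\psi(x)=-\log\mathbb Ee^{-xY_0}=-\log(p+qe^{-x}).$$

**Lower bounds.** By the proof of Proposition 1, it suffices to consider fractional schedules. Suppose that the types in $S$ together receive at most $\mathcal C_0$ in every slot. Put $m=\pi_SN/\mathcal C_0$ and $h=\min_{\phi\in S}h_\phi$.

By (5), for $k\ge j$ the average of $x^i_k(j)$ over these agents is at least $1-m^{-1}\sum_{t=k-j}^{k-1}Y_t$. Also $f^i_k\ge c_i(j)x^i_k(j)$. So, for any $j$ and any $\varepsilon\in(0,1)$, the cost is at least
$$\varepsilon\,\pi_S\,\min_{\phi\in S}c_\phi(j)\;\mathbb P\big(\mathrm{Bin}(j,q)\le(1-\varepsilon)m\big).$$

Take $r=1-pe^h\in(0,q)$ and $j=\lfloor(1-\varepsilon)m/r\rfloor$. By Stirling's formula, the probability is at least $e^{-jI-o(j)}$, where $I=r\log(r/q)+(1-r)h$. We have $(h-I)/r=\Lambda(h)$. Since $\varepsilon$ is arbitrary, the cost is at least
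$$e^{(\Lambda(h)-o(1))m}\qquad\text{as }m\to\infty. \tag{18}$$
Taking $\mathcal C_0=\mathcal C$ proves the lower bound in part 1.

Under a fixed division, some type $\phi$ receives at most $\mathcal C_0=\mathcal C\pi_\phi\Lambda(h_\phi)/E^0$. Then (18) with $S=\{\phi\}$ gives the bound in part 2. Moreover,
$$\pi_S\Lambda(\bar h_S)\le\sum_{\phi\in S}\pi_\phi\Lambda(h_\phi)\le E^0.$$
The first inequality is strict if $|S|\ge2$, and the second is strict if $S\ne\Phi$. So $E^+<E^0$ when $|\Phi|\ge2$.

**Upper bound.** Fix $E>E^+$. By continuity, there are $h'_\phi>h_\phi$ and $\eta>0$ such that
$$\psi(E/\pi_S)\ge\bar h'_S+\eta\qquad\text{for all nonempty }S. \tag{19}$$

The BS keeps counters $\nu^\phi_k$, initially zero, and one first-come-first-served list of all the agents of each type. In slot $k$, it picks a type $\phi_k$ with the largest counter and schedules the first $\mathcal C$ agents of that type. This is possible for large $\theta$. Upon delivery these agents move to the end of their list. The counters evolve as
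$$\nu^\phi_{k+1}=\Big(\nu^\phi_k+h'_\phi-\frac E{\pi_\phi}Y_k\mathbf 1\{\phi=\phi_k\}\Big)^+.$$
This process depends on neither $N$ nor $\mathcal C$.

Suppose that an agent of type $\phi$ has age $\tau$ at time $k$. Each of the last $\tau$ slots with $\phi_t=\phi$ and $Y_t=1$ moved it forward by $\mathcal C$ places, so there were at most $\pi_\phi\theta$ such slots. Hence $\nu^\phi_k\ge h'_\phi\tau-E\theta$. Since $c_\phi(\tau)=O(e^{h'_\phi\tau})$, the cost is $O(e^{E\theta})$ provided that
$$\sup_k\mathbb Ee^{\nu^\phi_k}<\infty\qquad\text{for every }\phi. \tag{20}$$

To prove (20), let $V(\nu)=\varepsilon^{-1}\log\sum_\phi\pi_\phi e^{\varepsilon\nu^\phi}$. Its gradient $w$ at $\nu_k$ is a probability vector, and $w_\phi/\pi_\phi$ is largest at $\phi=\phi_k$. Decompose $w_\phi/\pi_\phi$ along its upper level sets $S_j$, all of which contain $\phi_k$. This gives weights $\lambda_j\ge0$ with sum $1$ such that
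$$\frac{w_\phi}{\pi_\phi}=\sum_j\lambda_j\frac{\mathbf 1\{\phi\in S_j\}}{\pi_{S_j}}.$$
By concavity of $\psi$ and (19),
$$\psi\Big(\frac{Ew_{\phi_k}}{\pi_{\phi_k}}\Big)\ge\sum_j\lambda_j\psi\Big(\frac E{\pi_{S_j}}\Big)\ge\sum_\phi w_\phi h'_\phi+\eta.$$

The Hessian of $V$ is $O(\varepsilon)$, and the counters have bounded increments. If $\max_\phi\nu^\phi_k\ge E/\min_\phi\pi_\phi$, no counter is truncated at zero, and Taylor's formula gives
$$\mathbb E\big[e^{V(\nu_{k+1})-V(\nu_k)}\mid\mathcal G_k\big]\le\exp\Big(\sum_\phi w_\phi h'_\phi-\psi\Big(\frac{Ew_{\phi_k}}{\pi_{\phi_k}}\Big)+O(\varepsilon)\Big)\le e^{-\eta/2}$$
for a small fixed $\varepsilon$. Otherwise $V(\nu_{k+1})$ is bounded by a constant. Thus $\sup_k\mathbb Ee^{V(\nu_k)}<\infty$. Since $\nu^\phi\le V(\nu)+\varepsilon^{-1}\log(1/\pi_\phi)$, (20) follows. Letting $E\downarrow E^+$ completes part 1.

**Part 3.** If one type dominates, then $E^-=E^+$, and part 1 gives the limit.

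In Problem 2, let an agent of type $\phi$ attempt whenever its age is at least $\kappa_\phi=\lceil\theta\bar h_\Phi/(qh_\phi)\rceil$. Its attempt rate is $1/(1+q\kappa_\phi)$. The total rate is therefore at most $\sum_\phi\pi_\phi Nh_\phi/(\theta\bar h_\Phi)=\mathcal C$, so the policy is feasible.

Since $\mathbb P(\tau_k\ge\kappa_\phi+j)\le p^j$, Assumption 1 bounds the cost of such an agent by $Kc_\phi(\kappa_\phi)=e^{(\bar h_\Phi/q+o(1))\theta}$. Finally, strict convexity gives $\bar h_\Phi/q<\Lambda(\bar h_\Phi)\le E^+$. ∎
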